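# Sharp Regularity of Convolutional Latent States for Learning Continuous Dynamics from Images

Claude

*Autonomous unpublished manuscript*

## Abstract

A differential equation can be learned from video only if the latent states depend regularly on the physical state. Zhu, Pan and Li proved that a linear convolutional encoder with Lipschitz filters gives Lipschitz latent states for rigid planar motion, in the limit of small pixels. We determine the optimal regularity exponent, allowing activations, arbitrary strides, rough objects and smooth non-rigid motion. The Hölder exponents of the object and the filters add up along the network, and each nonlinear layer imposes an explicit cap. For $L$ linear layers, Lipschitz filters give every order of smoothness below $L$, and filters of any Hölder exponent above $1/L$ already give Lipschitz latent states. This threshold becomes $1/2$ for smooth activations and $1$ for ReLU. One rotating rigid body shows that none of the thresholds can be lowered. For projected three-dimensional motion with occlusion, we prove Lipschitz continuity for Lipschitz bodies, and show that it can fail for Hölder bodies even with smooth filters.

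## 1 Introduction

Many dynamical systems are observed only through images. A common way to model them is to compress each frame with an encoder and fit a vector field to the latent states (Chen et al., 2018; Greydanus et al., 2019). Pixel values jump when an object moves, so the encoder has to restore the regularity that imaging has destroyed.

Zhu, Pan and Li (2025) formalized this requirement as $\delta$-continuity, where $\delta$ is the pixel size. Their Theorem 3.1 treats rigid planar motion and encoders without activations. Suppose that the first $L^*$ filters are $c_{\mathcal W}$-Lipschitz, the strides are two, and the feature maps vanish near the border. Then, as $\delta\to0$, the latent states satisfy

$$
\|Z_\delta(z_1)-Z_\delta(z_2)\|\le Cc_{\mathcal W}\|z_1^r-z_2^r\|+\frac{Cc_{\mathcal W}}{2^{L^*-1}}\|z_1^t-z_2^t\|, \tag{1}
$$

where $z^r$ collects the angles and $z^t$ the translations. They leave non-rigid motion and projected three-dimensional motion open. The theorem also raises two further questions: whether Lipschitz filters are needed, and whether the latent states are smooth enough to obey a well-posed differential equation.

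This paper makes four contributions.

- We find the optimal regularity exponent of the latent states in terms of the object, the filters and the activations. The result covers non-rigid motion and comes with matching counterexamples (Theorem 3.1(a,b)).
- We obtain the sharp threshold for $\delta$-continuity (Corollary 3.1) and a sufficient condition for a Lipschitz latent vector field (Corollary 3.2).
- We extend the gain from strides in (1) to rotations and all other area-preserving motions, with an explicit constant and no assumption at the border (Theorem 3.1(c)).
- We treat projected three-dimensional motion with arbitrary occlusion (Theorem 3.2).

### 1.1 Related works

**Continuity of latent states.** The closest work is Zhu et al. (2025), whose image model, filter scaling and notion of continuity we adopt. Donoho and Grimes (2005) and Wakin et al. (2005) studied the non-differentiability of families of images with moving edges, and its repair by smoothing.

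**Deformation stability.** Mallat (2012), Qiu et al. (2018) and Bietti and Mairal (2019) proved Lipschitz bounds under deformations for nonlinear convolutional representations. These use at least one integrable derivative of the filters or pooling kernels. Grohs et al. (2016) obtained the exponent $1/2$ on cartoon images without filter smoothness. For scattering transforms, Nicola and Trapasso (2023) and Getter and Trapasso (2026) studied regularity thresholds for the deformation and the signal. Our question differs in that the filters may be rough and the exponent may exceed one. We know of no earlier sharp answer to it.

**Nonlinear functions of rough signals.** The principle that a smooth nonlinearity preserves directional regularity up to roughly twice the ambient regularity goes back to Rauch (1979) and Bony (1981). Lemma A.4 adapts this principle, using the telescoping argument of Meyer (1981). Our counterexamples use lacunary series of Weierstrass type.

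## 2 Latent dynamical models from images

The physical state solves $\dot z=f(z)$ in a compact set $\mathcal Z\subset\mathbb R^D$, with $f$ Lipschitz. An encoder turns the image of $z$ into a latent state $Z=G(z)$, and one seeks an equation $\dot Z=F(Z)$.

If $G$ is Lipschitz, latent trajectories are Lipschitz in time. The vector field, however, has to satisfy $F\circ G=DG\,f$, so it is in general one derivative less regular than $G$. We therefore study all orders of regularity.

## 3 Regularity of convolutional encoders

### 3.1 Mathematical formulation

Write $\gamma>0$ as $k+\beta$ with $k$ an integer and $0<\beta\le1$. The class $\Lambda^\gamma$ consists of the functions whose derivatives of order at most $k$ are bounded and whose $k$-th derivatives are $\beta$-Hölder. Thus $\Lambda^1$ is the class of bounded Lipschitz functions. We let $\Lambda^0$ be the class of bounded, almost everywhere continuous functions, and $\Lambda^\infty=\bigcap_\gamma\Lambda^\gamma$.

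In state $z$ the objects occupy a compact set $S(z)\subset[0,1]^2$. The image $I_0$ equals one on the pixels of side $\delta$ that meet $S(z)$, and zero elsewhere. The encoder is

$$
[I_l]_i=\sigma_l\Big(\delta^2\sum_{j\in\mathbb Z^2}\mathcal W_l(j\delta)\,[I_{l-1}]_{s_li+j}\Big),\qquad i\in\mathbb Z^2,\quad l=1,\dots,L. \tag{2}
$$

The strides $s_l$ are positive integers, and we put $p_l=s_1\cdots s_l$ and $p_0=1$. The filter profiles $\mathcal W_l\in\Lambda^0$ are supported in a fixed square $[0,a]^2$, and are matrix-valued if there are several channels. The activation $\sigma_l$ acts on each channel by a Lipschitz function vanishing at zero. Biases fit this form after subtracting the response to a blank image.

The latent state $Z_\delta(z)$ consists of the entries $[I_L]_i$ with $p_L\delta i\in[0,1)^2$, and is measured in the maximum norm. These entries coincide with those of the one-sidedly padded network of Zhu et al. Their normalization of the first layer by the area of the rigid bodies can be absorbed into $\mathcal W_1$.

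**Definition 3.1** (Zhu et al., 2025). The family $Z_\delta$ is *$\delta$-continuous* if there is $c$ such that each pair $z_1,z_2\in\mathcal Z$ satisfies $\|Z_\delta(z_1)-Z_\delta(z_2)\|\le c\|z_1-z_2\|$ for all sufficiently small $\delta$.

Set $K_l(h)=p_{l-1}^{-2}\mathcal W_l(h/p_{l-1})$. The *limit encoder* is

$$
x_0(z,\cdot)=\mathbf 1_{S(z)},\qquad u_l(z,y)=\int K_l(h)\,x_{l-1}(z,y+h)\,dh,\qquad x_l=\sigma_l(u_l). \tag{3}
$$

Let $S^t$ denote the closed $t$-neighbourhood of $S$, and let $|S|$ denote its area. Define

$$
\omega_l(\delta)=\int\sup_{|h'|\le2\delta}|\mathcal W_l(h+h')-\mathcal W_l(h)|\,dh,\qquad
e_\delta(z)=|S(z)^{2\delta}\setminus S(z)|+\sum_l\omega_l(\delta).
$$

Lemma A.1 shows that

$$
\max_i\big|[Z_\delta(z)]_i-x_L(z,p_L\delta i)\big|\le Ce_\delta(z),\qquad \lim_{\delta\to0}e_\delta(z)=0, \tag{4}
$$

with $C$ independent of $z$ and $\delta$. Since $x_L$ is continuous in $y$, the family $Z_\delta$ is $\delta$-continuous exactly when $x_L(\cdot,y)$ is Lipschitz on $\mathcal Z$, uniformly in $y\in[0,1]^2$.

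### 3.2 Modeling of motion

A *planar motion* has the form

$$
S(z)=\bigcup_k\Phi_k(z,\Omega_k). \tag{5}
$$

Here the $\Omega_k\subset\mathbb R^2$ are finitely many compact bodies. Each $\Phi_k:\mathbb R^D\times\mathbb R^2\to\mathbb R^2$ is smooth, each $\Phi_k(z,\cdot)$ is a diffeomorphism, and the sets in (5) are disjoint up to null sets for $z\in\mathcal Z$. This includes rigid motion, stretching and bending.

To define (3) on all of $\mathbb R^D$, we set $x_0(z,\cdot)=\zeta(z)\sum_k\mathbf 1_{\Phi_k(z,\Omega_k)}$, where $\zeta\in C_c^\infty$ equals one near $\mathcal Z$.

A *projected motion* has the form

$$
S(z)=\pi\Big(\bigcup_k\Phi_k(z,V_k)\Big),\qquad \pi(x_1,x_2,x_3)=(x_1,x_2). \tag{6}
$$

Now the $V_k\subset\mathbb R^3$ are finitely many compact bodies, and the $\Phi_k$ are smooth families of diffeomorphisms of $\mathbb R^3$. The bodies may hide one another and themselves.

### 3.3 Why later layers cannot repair a rough filter

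This subsection is informal. Its rigorous counterpart is Appendix A.4.

Suppose the object carries a grating of frequency $N$, and the first filters pass it with amplitude $N^{-r}$. A rotation by an angle of order $1/N$ can change this response by a fixed fraction. As long as the response oscillates in space, every further Hölder filter damps it again.

An activation converts part of the oscillation into a local mean, which later filters do not damp. This mean has size $N^{-r}$ for ReLU and $N^{-2r}$ for a smooth activation. The latent regularity is therefore limited to $r$ and $2r$, respectively.

### 3.4 Quantifying the regularity of latent states

**Assumption 3.1.** There are exponents $\alpha_0\in[0,1]$ and $\alpha_1,\dots,\alpha_L\in[0,\infty)$, a set $\mathcal N\subset\{1,\dots,L\}$, and exponents $b_l\in[1,\infty]$ for $l\in\mathcal N$, such that:

1. $|\Omega_k\,\triangle\,(\Omega_k+h)|\le C|h|^{\alpha_0}$ for all $k$ and $h\ne0$;
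2. $\mathcal W_l\in\Lambda^{\alpha_l}$ for all $l$;
3. $\sigma_l$ is locally in $\Lambda^{b_l}$ for $l\in\mathcal N$, and is the identity for $l\notin\mathcal N$.

Every compact body admits $\alpha_0=0$, and bodies of finite perimeter admit $\alpha_0=1$. ReLU has $b=1$, while tanh and GELU have $b=\infty$. Define

$$
r_l=\alpha_0+\alpha_1+\dots+\alpha_l,\qquad
\gamma_0=\min\Big\{r_L,\ \min_{l\in\mathcal N}\min(b_l,2)\,r_l\Big\},\qquad
\gamma^*=\min\Big\{\gamma_0,\ \min_{l\in\mathcal N}b_l\Big\},
$$

where an empty minimum is infinite. The main theorem is proved in Appendices A.2–A.4.

**Theorem 3.1.** *Consider planar motions (5) and encoders (2) satisfying Assumption 3.1.*

*(a) **Regularity.** The limit latent map $x_L$ belongs to $\Lambda^\gamma(\mathbb R^D\times\mathbb R^2)$ for every $0<\gamma<\gamma^*$.*

*(b) **Sharpness.** Fix any exponents, set $\mathcal N$ and strides, and any $\gamma>\gamma^*$. There are a single-channel encoder and a motion with these parameters, with $\mathcal Z$ an interval, such that the functions $x_L(\cdot,y)$, $y\in[0,1]^2$, do not form a bounded subset of $\Lambda^\gamma(\mathcal Z)$. If $\gamma>\gamma_0$, the motion can be the rotation of one rigid body.*

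*(c) **Gain from strides.** Suppose that the maps $\Phi_k(z,\cdot)$ preserve area, that $\sigma_1,\dots,\sigma_{m-1}$ are identities, and that $\mathcal W_m$ is $c_{\mathcal W}$-Lipschitz. Put $M=\prod_{l\ne m}\|\mathcal W_l\|_1\prod_l\operatorname{Lip}(\sigma_l)$. Then for every $\delta$,*

$$
\|Z_\delta(z_1)-Z_\delta(z_2)\|\le\frac{Mc_{\mathcal W}}{p_{m-1}^{3}}\sum_k\int_{\Omega_k}|\Phi_k(z_1,x)-\Phi_k(z_2,x)|\,dx+C\big(e_\delta(z_1)+e_\delta(z_2)\big).
$$

To compare with (1), take $m=L^*$, strides two, and rigid bodies lying within distance $R$ of their centres of rotation. Part (c) gives

$$
\limsup_{\delta\to0}\|Z_\delta(z_1)-Z_\delta(z_2)\|\le\frac{M|S|}{4^{L^*-1}}\cdot\frac{c_{\mathcal W}}{2^{L^*-1}}\big(R\|z_1^r-z_2^r\|+\|z_1^t-z_2^t\|\big).
$$

The first factor reflects the size of the features. The second is the gain in (1), which now applies to rotations too and needs only one Lipschitz filter. Under the full hypotheses of (1), part (a) gives every order of smoothness below $L^*$.

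**Corollary 3.1.** *If $\gamma_0>1$, every encoder and planar motion satisfying Assumption 3.1 give a $\delta$-continuous family. If $\gamma_0<1$, this fails for some such encoder and one rotating rigid body.*

For projected motion, the shape of the body is what matters. A body satisfies the *cone condition* if, for some $r>0$, it is a union of convex sets each containing a ball of radius $r$. Closures of bounded Lipschitz domains satisfy this condition.

**Theorem 3.2.** *Consider a projected motion (6).*

*(a) If the bodies satisfy the cone condition, then every encoder (2) satisfies*

$$
\|Z_\delta(z_1)-Z_\delta(z_2)\|\le C(\|z_1-z_2\|+\delta),
$$

*with $C$ independent of $z_1,z_2,\delta$. In particular, $Z_\delta$ is $\delta$-continuous.*

*(b) For every depth there is a linear encoder with $C^\infty$ filters that has the following two properties. For a rotating box, its limit latent map is not differentiable. For each $\nu\in(0,1)$, there is a rotating prism, whose cross-section is the region under a $\nu$-Hölder graph, for which it is not $\delta$-continuous.*

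### 3.5 Choosing filters and activations

Table 1 specializes the results to rigid planar motion and $L\ge2$ layers with a common filter exponent $\alpha$. Each row describes the worst case over its class.

| Activations | $\delta$-continuous for all bodies if | Can fail if | $\gamma^*$ at $\alpha=1$, any body | $\gamma^*$ at $\alpha=1$, finite perimeter |
|---|---|---|---|---|
| None | $\alpha>1/L$ | $\alpha<1/L$ | $L$ | $L+1$ |
| Smooth | $\alpha>1/2$ | $\alpha<1/2$ | $2$ | $\min(L+1,4)$ |
| Lipschitz, such as ReLU | $\alpha\ge1$ | $\alpha<1$ | $1$ | $1$ |

*Table 1: Thresholds and exponents. The case $\alpha=1$ in the last row is Theorem 3.1(c) with $m=1$.*

The choice of activation thus has a substantial effect. With Lipschitz filters, smooth activations, $L\ge2$ and any $\alpha_0>0$, we have $\gamma^*>2$. This is the regularity called for in Section 2.

**Corollary 3.2.** *Suppose $\gamma^*>2$, and let $G(z)$ be a smooth function of finitely many outputs $x_L(z,y_i)$. If $G$ is injective on $\mathcal Z$ and $DG(z)$ is injective for each $z\in\mathcal Z$, then there is a Lipschitz vector field $F$ such that every latent trajectory $Z=G(z(t))$ solves $\dot Z=F(Z)$.*

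## 4 Summary

We have determined the worst-case regularity exponent of convolutional latent states for planar motion, and with it the threshold for $\delta$-continuity. We have also treated the non-rigid and projected motions left open by Zhu et al. (2025).

The analysis has limits. It does not decide regularity at the exact exponent $\gamma^*$, nor $\delta$-continuity at $\gamma_0=1$ outside Theorem 3.1(c). The deformations are smooth, and the constants in Theorem 3.1(a) depend on the network. Corollary 3.2 assumes that the encoder separates states. We report no experiments, and whether trained encoders approach the worst case is a question for future work.

## A Appendix

### A.1 Function representation of the encoder

**Lemma A.1.** *Statement (4) holds for any family of compact sets $S(z)\subset[0,1]^2$.*

*Proof.* Put $\delta_l=p_l\delta$, and regard $I_l$ as a step function on the cells $\delta_l(i+[0,1)^2)$. Define $k_l(h)=p_{l-1}^{-2}\mathcal W_l(\delta\lfloor h/\delta_{l-1}\rfloor)$. Then (2) reads

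$$
[I_l]_i=\sigma_l\Big(\int k_l(h)\,I_{l-1}(\delta_li+h)\,dh\Big),\qquad \|k_l-K_l\|_1\le\omega_l(\delta).
$$

The norms $\|k_l\|_1$, $\|k_l\|_\infty$ and $\|x_l\|_\infty$ are bounded independently of $z$ and $\delta$. At a grid point, the two preactivations differ by at most

$$
\|k_1\|_\infty\,|S^{2\delta}\setminus S|+\omega_1(\delta)\quad(l=1),\qquad
C\|I_{l-1}-x_{l-1}\|_\infty+C\omega_l(\delta)\quad(l\ge2).
$$

Within a cell, $x_l$ varies by at most

$$
C\sup_{|h|\le2\delta_l}\|K_l(\cdot+h)-K_l\|_1\le Cs_l\,\omega_l(\delta).
$$

Induction gives $\|I_l-x_l\|_\infty\le Ce_\delta(z)$ for $l\ge1$.

Finally, $|S^{2\delta}\setminus S|\to0$ because $S$ is compact, and $\omega_l(\delta)\to0$ by dominated convergence. ∎

### A.2 Proof of Theorem 3.1(a)

It suffices to treat a non-integer $\gamma\in(0,\gamma^*)$, which we fix. Functions are defined on $\mathbb R^D\times\mathbb R^2$, and $\nabla$ acts on both variables.

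A sequence $(f_j)_{j\ge1}$ of smooth functions has *order $r$* if

$$
\|\nabla^kf_j\|_\infty\le C_k2^{j(k-r)}\qquad\text{for all }k\ge0.
$$

Orders add under termwise products. We use the Littlewood–Paley characterization of Hölder spaces: for non-integer $\gamma>0$, a function is in $\Lambda^\gamma$ if and only if it is the sum of a sequence of order $\gamma$ (Bahouri et al., 2011, Chapter 2).

A sequence is *oscillating* if there is $A$ such that, for all $j$ and $z$, the Fourier transform of $f_j(z,\cdot)$ is supported in $\{2^j/A\le|\xi|\le A2^j\}$. For $r>0$ define

$$
\mathcal M^r=\Big\{v+\sum_jw_j:\ v\in\Lambda^\gamma,\ (w_j)\text{ oscillating of order }r\Big\}.
$$

These classes decrease with $r$, and $\mathcal M^r=\Lambda^\gamma$ for $r\ge\gamma$.

Let $\psi$ be a Schwartz function on $\mathbb R^2$ whose Fourier transform vanishes near zero, and put $\psi_j=4^j\psi(2^j\cdot)$. All moments of $\psi$ vanish. Taylor's formula therefore gives, for compactly supported $K\in\Lambda^\alpha$,

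$$
\|\psi_j*K\|_1+\|\psi_j*K\|_\infty\le C2^{-j\alpha}. \tag{7}
$$

For $\alpha=0$ this is Young's inequality. Below, $\psi$ is chosen real and even, with $\hat\psi=1$ on the annulus in use.

**Lemma A.2** (initial linear layers). *If $\sigma_1,\dots,\sigma_{m-1}$ are identities and $r_m>0$, then $u_m\in\mathcal M^{r_m}$.*

*Proof.* By linearity, consider one body $\Omega$ with motion $\Phi$. With $\mathcal K=K_m*\dots*K_1$,

$$
u_m(z,y)=\zeta(z)\int_\Omega\mathcal K(\Phi(z,x)-y)\,|\det\partial_x\Phi(z,x)|\,dx. \tag{8}
$$

Take a Littlewood–Paley decomposition $\mathcal K=\sum_{j\ge0}\mathcal K_j$, which converges in $L^1$. For $j\ge1$, the piece $\mathcal K_j$ has spectrum in $2^{j-1}\le|\xi|\le2^{j+1}$. Inserting $\psi_j$ into each factor, and using (7) and Bernstein's inequality, gives

$$
\|\partial^\mu\mathcal K_j\|_\infty\le C_\mu2^{j(|\mu|-\alpha_1-\dots-\alpha_m)}.
$$

Let $w_j$ be (8) with $\mathcal K_j$ in place of $\mathcal K$. Then $u_m=\sum_{j\ge0}w_j$, the term $w_0$ lies in $\Lambda^\infty$, and $(w_j)_{j\ge1}$ is oscillating.

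Differentiate $w_j$ under the integral $k$ times, and then substitute $x'=\Phi(z,x)$. The result is a finite sum of terms

$$
\int\partial^\mu\mathcal K_j(x'-y)\,G_z(x')\,dx',\qquad|\mu|\le k, \tag{9}
$$

where $G_z$ is $\mathbf 1_{\Phi(z,\Omega)}$ times a smooth function of $(z,x')$ that does not depend on $j$. Uniformly in $z\in\operatorname{supp}\zeta$,

$$
\iint_{|x-x'|\le t}|G_z(x)-G_z(x')|\,dx\,dx'\le Ct^{2+\alpha_0}.
$$

For $t\le1$ this follows from Assumption 3.1(1), because $\Phi(z,\cdot)$ is uniformly bi-Lipschitz on bounded sets and the smooth factor contributes $O(t^3)$. For $t\ge1$ it follows from $\|G_z\|_1\le C$.

Since $\psi$ has mean zero and decays rapidly, summing over dyadic values of $t$ gives $\|\psi_j*G_z\|_1\le C2^{-j\alpha_0}$. Replacing $G_z$ by $\psi_j*G_z$ does not change (9). Hence (9) is bounded by $C_k2^{j(k-r_m)}$. ∎

**Lemma A.3** (convolution). *If $u\in\mathcal M^r$ and $K\in\Lambda^\alpha$ has compact support, then $\int K(h)u(z,y+h)\,dh$ belongs to $\mathcal M^{r+\alpha}$.*

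*Proof.* The operation preserves $\Lambda^\gamma$, commutes with derivatives, and does not enlarge spectra. On the $j$-th oscillating term, $K$ can be replaced by $\psi_j*K$. Now apply (7). ∎

**Lemma A.4** (activation). *Let $r>0$ be a non-integer, and let $\sigma$ be locally in $\Lambda^b$ with $b\ge1$. If $\gamma<\min(2r,br,b)$, then $\sigma(u)\in\mathcal M^r$ for every real-valued $u\in\mathcal M^r$.*

*Proof.* Since $u$ is bounded, we may assume that $\sigma$ has compact support. If $r\ge\gamma$, then $u\in\Lambda^\gamma$. In that case $\sigma(u)\in\Lambda^\gamma$, by the Lipschitz property if $\gamma<1$ and by the chain rule if $1<\gamma<b$.

Suppose $r<\gamma$. Then $b>1$, and we lower $b$ to a finite non-integer while preserving the hypothesis. Put $\kappa=\min(r,1)$, so that $b\kappa>\gamma$.

*Step 1: telescoping.* Write $u=\sum_jd_j$ with $d_j=v_j+w_j$, where $(v_j)$ has order $\gamma$ and $(w_j)$ is oscillating of order $r$. All terms may be taken real. Put $U_j=\sum_{i<j}d_i$. For $V=U_j+\tau d_j$ with $\tau\in[0,1]$, and for $k\ge1$,

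$$
\|\nabla^kV\|_\infty\le C_k2^{j(k-\min(k,r))}\le C_k2^{j(k-\kappa)}. \tag{10}
$$

Within this proof, let $\sigma_j$ denote $\sigma$ mollified at scale $2^{-j\kappa}$ by a real Schwartz kernel whose Fourier transform equals one near zero. Taylor's formula gives, for all $n\ge0$,

$$
\|\sigma_j^{(n)}\|_\infty\le C_n2^{j\kappa(n-b)_+},\qquad
\|(\sigma_{j+1}-\sigma_j)^{(n)}\|_\infty\le C_n2^{j\kappa(n-b)}. \tag{11}
$$

Since $\sigma_j(U_j)\to\sigma(u)$ uniformly,

$$
\sigma(u)=\sigma_1(0)+\sum_j(\sigma_{j+1}-\sigma_j)(U_{j+1})+\sum_jg_jd_j,\qquad
g_j=\int_0^1\sigma_j'(U_j+\tau d_j)\,d\tau. \tag{12}
$$

*Step 2: derivative bounds.* A derivative of order $k\ge1$ of a composition $H(V)$ is a finite sum of terms

$$
H^{(n)}(V)\prod_{i=1}^n\partial^{\mu_i}V,\qquad k_i=|\mu_i|\ge1,\quad\sum_ik_i=k.
$$

For $H=\sigma_{j+1}-\sigma_j$, the bounds (10) and (11) control each term by

$$
C2^{j\kappa(n-b)}2^{j(k-n\kappa)}=C2^{j(k-b\kappa)}.
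$$

The same bound holds for $k=0$. The first series in (12) thus has order $b\kappa>\gamma$.

For $H=\sigma_j'$, each term is at most $C2^{j(k-E)}$, where

$$
E=\sum_i\min(k_i,r)-\kappa(n+1-b)_+.
$$

If $n+1\le b$, then $E\ge\min(k,r)$. Otherwise $E\ge n\kappa-\kappa(n+1-b)=(b-1)\kappa$. The functions $g_j$ are also uniformly bounded. Hence $(g_j)$ has order zero, and

$$
\|\nabla^kg_j\|_\infty\le C_k2^{j(k-q)}\quad\text{for }k\ge r,\qquad q=\min\{r,(b-1)\kappa\}. \tag{13}
$$

*Step 3: separating the oscillating part.* Let $A$ be the annulus constant of $(w_j)$. Obtain $\tilde g_j$ from $g_j$ by a smooth Fourier cutoff in $y$ at scale $2^j$, equal to one near zero and supported in $|\xi|\le2^j/(2A)$. With $N=\lceil r\rceil$, Taylor's formula and (13) give

$$
\|\nabla^k(g_j-\tilde g_j)\|_\infty\le C2^{-jN}\|\nabla^{k+N}g_j\|_\infty\le C_k2^{j(k-q)}\qquad(k\ge0).
$$

Now split

$$
g_jd_j=\tilde g_jw_j+(g_j-\tilde g_j)w_j+g_jv_j.
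$$

The first sequence has order $r$. It is oscillating, because its spectrum lies in $2^j/(2A)\le|\xi|\le2A2^j$. The second has order $r+q\ge\min(2r,b\kappa)>\gamma$, and the third has order $\gamma$. So (12) exhibits $\sigma(u)$ as an element of $\mathcal M^r$. ∎

*Proof of Theorem 3.1(a).* Let $m=\min(\mathcal N\cup\{L\})$. Since $\gamma^*>0$, we have $r_m>0$. Choose $\varepsilon>0$ so small that the numbers $r_l'=r_l-\varepsilon$, $l\ge m$, are positive non-integers and satisfy

$$
\gamma<r_L',\qquad\gamma<\min(2r_l',\,b_lr_l',\,b_l)\quad(l\in\mathcal N).
$$

Lemma A.2 gives $u_m\in\mathcal M^{r_m'}$. Applying Lemmas A.4 and A.3 in turn, channel by channel, gives $x_l\in\mathcal M^{r_l'}$ for all $l\ge m$. Finally, $\mathcal M^{r_L'}=\Lambda^\gamma$. ∎

### A.3 Proof of Theorem 3.1(c)

We have $\operatorname{Lip}(K_m)\le c_{\mathcal W}p_{m-1}^{-3}$ and $\|K_l\|_1=\|\mathcal W_l\|_1$. The kernel $\mathcal K$ in (8) is therefore Lipschitz with constant at most

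$$
c_{\mathcal W}\,p_{m-1}^{-3}\prod_{l<m}\|\mathcal W_l\|_1.
$$

The Jacobian factor in (8) equals one, so

$$
\|u_m(z_1,\cdot)-u_m(z_2,\cdot)\|_\infty\le\operatorname{Lip}(\mathcal K)\sum_k\int_{\Omega_k}|\Phi_k(z_1,x)-\Phi_k(z_2,x)|\,dx.
$$

Each remaining convolution multiplies this difference by at most $\|\mathcal W_l\|_1$, and each activation by at most $\operatorname{Lip}(\sigma_l)$. Estimate (4) completes the proof. ∎

### A.4 Proof of Theorem 3.1(b)

We construct the bodies and kernels in an arbitrarily small disc about the origin. The body is then translated to the centre of the frame, and each kernel is translated by a small vector into its prescribed support. This only translates the feature maps, and the output points used remain in $(0,1)^2$. The profiles are $\mathcal W_l(h)=p_{l-1}^2K_l(p_{l-1}h)$. Every activation that is not specified is the identity.

Put $n=\lceil\gamma\rceil$ and

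$$
\Delta_t^nH=\sum_{k=0}^n(-1)^{n-k}\binom nkH(kt).
$$

We use two facts. First, $H\in\Lambda^\gamma$ implies $|\Delta_t^nH|\le C\|H\|_{\Lambda^\gamma}t^\gamma$. Second,

$$
H(0)\ne0\ \text{ and }\ \lim_{t\to\infty}H(t)=0\quad\Longrightarrow\quad\Delta_t^nH\ne0\ \text{ for large }t. \tag{14}
$$

Since $\gamma>\gamma^*$, one of the following cases occurs. If $\gamma>\gamma_0$, one of the first two does.

1. $\gamma>r_L$. In this case put $l=L$.
2. $\gamma>\beta r_l$ for some $l\in\mathcal N$ with $l<L$, where $\beta=\min(b_l,2)$.
3. $\gamma>b_l$ for some $l\in\mathcal N$.

#### A.4.1 The body and the filters in Cases 1 and 2

If $\alpha_0=0$, we increase it slightly while keeping the strict inequality. A body admissible for the larger exponent is admissible for the original one. So assume $\alpha_0>0$.

Take $\lambda_1>0$ small, and set

$$
\lambda_j=\lambda_1(2l)^{1-j},\qquad\epsilon=\frac1{8(l+2)},\qquad\rho_j=\epsilon\lambda_j.
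$$

The frequencies $N_j\ge1$ will be chosen last. The body is the compact set $\Omega=\{0\}\cup\bigcup_jG_j$, where

$$
G_j=\Big\{x:\ |x_1-\lambda_j|\le\tfrac12\rho_jN_j^{-\alpha_0},\ \ |x_2|\le\tfrac12\rho_j,\ \ \cos\big(N_j(x_1-\lambda_j)\big)\ge0\Big\}.
$$

The set $G_j$ has area at most $\rho_j^2N_j^{-\alpha_0}$ and perimeter at most $C\rho_jN_j^{1-\alpha_0}$. Hence

$$
|G_j\triangle(G_j+h)|\le C\rho_jN_j^{-\alpha_0}\min(1,N_j|h|)\le C\rho_j|h|^{\alpha_0}.
$$

Summing over $j$ verifies Assumption 3.1(1). The body moves by the rotation $R_\theta$, with $\theta\in\mathcal Z=[-\epsilon,\epsilon]$.

Fix an integer $k_0>\max_i\alpha_i$. Let $\chi_j$ be smooth, positive on the open disc $B((0,-\lambda_j),\rho_j)$ and zero elsewhere, with $\|\chi_j\|_{C^{k_0}}\le2^{-j}$. For $i\le l$ define

$$
K_i(h)=\sum_jN_j^{-\alpha_i}\chi_j(h)\cos(N_jh_1).
$$

The functions $N^{-\alpha_i}\cos(Nh_1)$, $N\ge1$, are bounded in $\Lambda^{\alpha_i}$. Thus $K_i\in\Lambda^{\alpha_i}$ for every choice of frequencies.

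**Separation of scales.** Expand $u_l(\theta,\cdot)$ into terms indexed by one piece $j_0$ of the body and pieces $j_1,\dots,j_l$ of the filters. With $\bar\lambda=\max_i\lambda_{j_i}$, such a term is supported within distance $(l+2)\epsilon\bar\lambda=\bar\lambda/8$ of the point

$$
(\lambda_{j_0},\ \lambda_{j_1}+\dots+\lambda_{j_l}).
$$

Put $y^j=(\lambda_j,l\lambda_j)$, and suppose that not all indices equal $j$.

- If $\bar\lambda>\lambda_j$, this point is at distance at least $\bar\lambda-l\lambda_j\ge\bar\lambda/2$ from $y^j$.
- If $\bar\lambda\le\lambda_j$, some $\lambda_{j_i}$ is at most $\lambda_j/2$, so the distance is at least $\lambda_j/2$.

Consequently, on $B(y^j,\lambda_j/4)$ the function $u_l$ equals the single term $U_j$ whose indices are all $j$. This term is supported in $\bar B(y^j,\lambda_j/8)$ and depends on no frequency other than $N_j$.

**Asymptotics at one scale.** Fix $j$ and $t$, and let $N=N_j\to\infty$. Let $\varphi$ be the $l$-fold convolution of $\chi_j$. Write the cosines as exponentials and integrate the terms with mixed signs by parts. This shows that the $l$-fold convolution of $\chi_j(h)\cos(Nh_1)$ is

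$$
2^{1-l}\varphi(h)\cos(Nh_1)+O(1/N).
$$

On $G_j$ we have $N(R_{t/N}x)_1=Nx_1-tx_2+O(1/N)$, and $x_1\to\lambda_j$ uniformly. Let $E_N$ be the set of values of $x_1-\lambda_j$ on $G_j$. It is symmetric, and

$$
N^{\alpha_0}\int_{E_N}e^{\mathrm iNs}\,ds\longrightarrow
\begin{cases}\rho_j/\pi,&\alpha_0<1,\\ 2\sin(\rho_j/2),&\alpha_0=1.\end{cases}
$$

Since $|G_j|=O(N^{-\alpha_0})$, we obtain, uniformly in $y$,

$$
N^{r_l}U_j(t/N,y)=\operatorname{Re}\big[e^{\mathrm iN(\lambda_j-y_1)}A_j(t,y)\big]+o(1), \tag{15}
$$

where

$$
A_j(t,y)=c_j\int_{-\rho_j/2}^{\rho_j/2}\varphi\big((\lambda_j,s)-y\big)e^{-\mathrm its}\,ds,\qquad c_j>0.
$$

Here $A_j(0,y^j)>0$. Integration by parts shows that $A_j(t,\cdot)\to0$ uniformly as $t\to\infty$.

#### A.4.2 Case 1

By (15), $N^{r_L}x_L(t/N,y^j)\to H_j(t)=\operatorname{Re}A_j(t,y^j)$. Use (14) to choose $t_j>0$ with $\Delta^n_{t_j}H_j\ne0$.

Since $\gamma>r_L$, we can take $N_j$ so large that $\theta_j=t_j/N_j$ satisfies $n\theta_j\le\epsilon$ and

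$$
\theta_j^{-\gamma}\,\big|\Delta^n_{\theta_j}x_L(\cdot,y^j)\big|\ge j.
$$

The choices for different $j$ do not interact. The functions $x_L(\cdot,y^j)$ are therefore not bounded in $\Lambda^\gamma$.

#### A.4.3 Case 2

Take an admissible activation with

$$
\sigma_l(u)=c'u+c''|u|^\beta+o(|u|^\beta)\quad(u\to0),\qquad c''\ne0.
$$

For $\beta=1$, ReLU will do. For $1<\beta<2$, take $|u|^\beta$ near zero. For $\beta=2$, take any smooth activation with $\sigma_l''(0)\ne0$.

By Fubini's theorem, $\int U_j(\theta,y)\,dy$ does not depend on $\theta$, so $\Delta^n$ annihilates it. Averaging over the fast phase in (15) gives

$$
N^{\beta r_l}\int\big[\sigma_l(U_j)-c'U_j\big](t/N,y)\,dy\longrightarrow
H_j(t)=\frac{c''}{2\pi}\int_0^{2\pi}|\cos s|^\beta ds\int|A_j(t,y)|^\beta dy.
$$

Choose $t_j$ by (14), and put $\theta_j=t_j/N_j$. Since $\gamma>\beta r_l$,

$$
\theta_j^{-\gamma}\Big|\Delta^n_{\theta_j}\int\sigma_l(U_j(\cdot,y))\,dy\Big|\longrightarrow\infty\qquad\text{as }N_j\to\infty. \tag{16}
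$$

It remains to find later filters that detect infinitely many scales. Let $\mathcal B$ be the Banach space of $C^{k_0}$ functions supported in $\bar B(0,(l+2)\lambda_1)$. For $K_{l+1},\dots,K_L\in\mathcal B$,

$$
x_L(\theta,0)=\int g(y)\,\sigma_l(u_l(\theta,y))\,dy,\qquad g=K_{l+1}*\dots*K_L.
$$

Hence $T_j=\theta_j^{-\gamma}\Delta^n_{\theta_j}x_L(\cdot,0)$ is a bounded multilinear form in these filters.

For each $j$ there are test filters, independent of the frequencies, for which $g=1$ on $\bar B(y^j,\lambda_j/8)$ and $g=0$ outside $B(y^j,\lambda_j/4)$. Take the first to be a cutoff and the others to be narrow mollifiers. On these filters, $|T_j|$ equals the expression in (16). We can thus choose $N_j$ so that $n\theta_j\le\epsilon$ and $\|T_j\|\ge j$.

The uniform boundedness principle, applied one variable at a time, now yields filters $K_{l+1},\dots,K_L\in\mathcal B$ with $\sup_j|T_j|=\infty$. For these filters, $x_L(\cdot,0)\notin\Lambda^\gamma$.

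#### A.4.4 Case 3

Let $S(z)$ be a small disc that dilates, with area $A_0+z$ for $z$ near zero. Let $K_1$ be smooth and equal to one on a larger disc, and let all other kernels be narrow mollifiers. Then $u_l(z,y)=A_0+z$ for $y$ near zero, and

$$
x_L(z,0)=\sigma_l(A_0+z).
$$

Choose an activation in $\Lambda^{b_l}$ that is not in $\Lambda^\gamma$ on any neighbourhood of $A_0$. This completes the proof of Theorem 3.1(b). ∎

### A.5 Proofs of the corollaries

*Proof of Corollary 3.1.* Suppose $\gamma_0>1$. If all $b_l>1$, then $\gamma^*>1$ and Theorem 3.1(a) applies.

Otherwise, let $m\in\mathcal N$ be the first layer with $b_m=1$. Then $r_m\ge\gamma_0>1$. The network truncated just before $\sigma_m$ has exponent greater than one, so $u_m$ is Lipschitz. All remaining operations preserve Lipschitz continuity. In both cases, (4) gives $\delta$-continuity.

If $\gamma_0<1$, apply Theorem 3.1(b) with $\gamma=1$, together with (4). ∎

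*Proof of Corollary 3.2.* By Theorem 3.1(a), $G$ is twice continuously differentiable. Injectivity of $G$ and of $DG$ on the compact set $\mathcal Z$ gives $\|G(z)-G(z')\|\ge c\|z-z'\|$ there, for some $c>0$.

Thus $F=(DG\,f)\circ G^{-1}$ is Lipschitz on $G(\mathcal Z)$. Extend each coordinate of $F$ to a Lipschitz function on the whole latent space. The chain rule gives $\dot Z=F(Z)$. ∎

### A.6 Proof of Theorem 3.2

**Lemma A.5.** *Let the compact set $S\subset[0,1]^2$ be a union of convex sets, each containing a disc of radius $r$. Then $|S^t\setminus S|\le C_rt$ for $0<t\le2$.*

*Proof.* For $p\in\frac r2\mathbb Z^2\cap[0,1]^2$, let $S_p$ be the set of $y$ such that the convex hull of $y$ and $\bar B(p,r/2)$ lies in $S$. These compact sets cover $S$, because every disc of radius $r$ in $S$ contains some $\bar B(p,r/2)$.

Put $\lambda=1+2t/r$. For $y\in S_p$ and $|w|\le t$, the point

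$$
p+\frac{y+w-p}{\lambda}=\frac1\lambda\,y+\Big(1-\frac1\lambda\Big)\Big(p+\frac w{\lambda-1}\Big)
$$

lies in the convex hull of $y$ and $\bar B(p,r/2)$, and hence in $S_p$. Thus $S_p^t\subset p+\lambda(S_p-p)$, which gives $|S_p^t\setminus S_p|\le\lambda^2-1$. Sum over the at most $(1+2/r)^2$ points $p$. ∎

*Proof of part (a).* We first check that the cone condition survives the motion. Suppose the convex hull of $x$ and $B(c,r)$ lies in $V_k$, and write $\Phi=\Phi_k(z,\cdot)$. For $|w|\le r/2$, Taylor's formula gives

$$
\Phi^{-1}\big(\Phi(x)+\lambda D\Phi(x)(c-x+w)\big)=x+\lambda\big(c-x+w+O(\lambda)\big).
$$

The right side lies in $V_k$ for $0\le\lambda\le\lambda_0$, with $\lambda_0>0$ uniform in $x$ and $z\in\mathcal Z$. So $\Phi(V_k)$ contains the convex hull of $\Phi(x)$ and an ellipsoid whose axes are uniformly bounded below.

Projection preserves convexity and maps balls to discs. Lemma A.5 therefore applies to all the sets $S(z)$ with one radius.

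The Hausdorff distance between $S(z_1)$ and $S(z_2)$ is at most $\min(\sqrt2,\,C\|z_1-z_2\|)$. By Lemma A.5, the two pixel images differ in $L^1$ by at most $C(\|z_1-z_2\|+\delta)$. In the representation of Lemma A.1, the first layer is Lipschitz from $L^1$ to $L^\infty$, and each later layer is Lipschitz on $L^\infty$, uniformly in $\delta$. The bound follows. ∎

*Proof of part (b).* Use the kernels of Appendix A.4.4, with no activations and the same translation into the frame. For any sufficiently small body, one output of the limit encoder then equals the area of its silhouette.

Let $d>0$ be small. Let $g$ be a small positive continuous function on $[-d,d]$, extended by zero. Rotate the prism

$$
V=\{x:\ |x_1|\le d,\ \ 0\le x_2\le g(x_1),\ \ |x_3|\le d\}
$$

by a small angle $\theta$ about the $x_2$-axis.

If $g$ is constant on $[-d,d]$, then $|S(\theta)|=|S(0)|(\cos\theta+|\sin\theta|)$. This is not differentiable at zero.

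In general, $S(\theta)$ contains the projections of the two end faces $x_3=\pm d$. With $h=2d\tan\theta$,

$$
|S(\theta)|\ge\cos\theta\int\max\{g(s),g(s+h)\}\,ds=\cos\theta\Big(|S(0)|+\tfrac12\|g(\cdot+h)-g\|_1\Big).
$$

Choose $g$ to be $\nu$-Hölder on $[-d,d]$ with unbounded variation, for example a constant plus a small multiple of a Weierstrass function. Then $\|g(\cdot+h)-g\|_1/h$ is unbounded as $h\downarrow0$. Hence $|S(\theta)|$ is not Lipschitz, and by (4) the encoder is not $\delta$-continuous. ∎
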